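# Global Convergence of Sliced MMD Descent with Smoothed Distance Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed distance kernels make Wasserstein gradient flows of the maximum mean discrepancy (MMD) well posed and computable by slicing. Whether the computed particles reach the target was left open. We prove that they do if the slicing directions are drawn independently at random. Consider a target of $N$ distinct points in $\mathbb R^d$ and a smoothing parameter below an explicit threshold. Then the sliced Euler scheme with constant step size converges to the target from every configuration of $N$ distinct particles. The convergence is exponential, in expectation and almost surely, for any number of directions per step. The sampling error is essential: with exact gradients, the same scheme can be trapped from an open set of initial configurations. For a single slice we prove more. If the absolute value is smoothed by the Laplace density, then the flow on the line and its Euler scheme converge from every atomless measure to every target, for every smoothing parameter. We also give polynomial rates.

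## 1 Introduction

Gradient flows of the maximum mean discrepancy (MMD) move a simple measure towards a target and are used in sampling and generative modeling [1, 10]. The negative distance kernel $-\|x-y\|$ is an average of one-dimensional kernels, so its gradient can be estimated from a few projections. This technique is called slicing [10]. However, the kernel has a kink, and gradient descent with a fixed step size oscillates around the target.

Rux, Quellmalz and Steidl [15] removed this defect by smoothing the one-dimensional profile. In their experiments, $N$ particles recover a target of $N$ points to high accuracy. They prove convergence to the target only for one particle that starts close to it [15, Prop. 7.5], and they show that two particles can get stuck [15, Ex. D.5].

The MMD is in general not geodesically convex, and global convergence is known in few situations. These include the Coulomb kernel [3, 4], the nonsmooth distance kernel on the line [7], and the uniform target on a closed manifold [11]. For smooth kernels and general targets, the result of [1] assumes a bound along the trajectory, and that of [4] assumes a start near a positive, regular target. For distance kernels in $\mathbb R^d$, particles approach the set of critical points, which may contain saddles [14]. The landscape of the Gaussian MMD on the line with free weights is studied in [12]. Other works modify the dynamics by jumps or changes of mass [6, 8].

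Random slicing has also been analyzed for the sliced Wasserstein distance, see [16, 17]. There, one obtains convergence to critical points, or to the target under further assumptions.

In this paper, we prove the following.

- The smoothed scheme with independent random directions converges exponentially to an empirical target from **every** configuration of distinct particles, in every dimension (Theorem 4.1). No noise is added, the step size is constant, and nothing is assumed about the trajectory or the critical points.
- With exact gradients this is false, even on an open set of initial configurations (Theorem 5.1). Thus the slicing error, usually regarded as a cost, is responsible for global convergence.
- On the line, the Laplace-smoothed kernel gives convergence from every atomless measure to **every** target with finite second moment (Theorem 3.5).

Several ideas come from elsewhere. Noise that vanishes only at global minimizers can lead to global convergence, see [18] for nondegenerate noise. Our noise is bounded and degenerate, and particles may merge asymptotically. We steer it by matching one projection at a time, as in [13], combined with Kaczmarz's cyclic projections. We then conclude as in the weak Harris theorem [9]. The Lyapunov function on the line is motivated by the relation between cross-ratios and the Schwarzian derivative [5].

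Section 2 fixes the notation. Section 3 treats a single slice, Section 4 random slices in $\mathbb R^d$, and Section 5 exact gradients. The proofs are collected in Appendix A.

## 2 Preliminaries

A *filter* is an even, continuous probability density $u$ on $\mathbb R$ with finite second moment and $\hat u\ge0$. It is positive definite, uniformly continuous and bounded by $u(0)$. We use two types.

- **(C)** $\operatorname{supp}u=[-1,1]$ and $u$ is nonincreasing on $[0,1]$. Up to scaling, this includes the B-splines of even order used in [15].
- **(L)** $u(x)=\frac12e^{-|x|}$.

For $\varepsilon>0$, let $u_\varepsilon=\varepsilon^{-1}u(\cdot/\varepsilon)$, let $U_\varepsilon$ be its distribution function, and let $f_\varepsilon=|\cdot|*u_\varepsilon$. Then $f_\varepsilon'=2U_\varepsilon-1$ and $|r|\le f_\varepsilon(r)\le|r|+\varepsilon f_1(0)$. In case (L), we have $f_\varepsilon(r)=|r|+\varepsilon e^{-|r|/\varepsilon}$.

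With $\xi$ uniform on $\mathbb S^{d-1}$, the *smoothed distance kernel* and its MMD functional for a target $\nu\in\mathcal P_2(\mathbb R^d)$ are
$$K(x,y)=-\tfrac12\mathbb E_\xi f_\varepsilon(\langle\xi,x-y\rangle),\qquad G(\mu)=\tfrac12\iint K\,d\sigma\,d\sigma,\qquad\sigma=\mu-\nu.$$
The velocity field of the gradient flow is $v=\mathbb E_\xi v_\xi$, where
$$v_\xi(x)=\xi\int U_\varepsilon(\langle\xi,x-y\rangle)\,d\sigma(y).$$
These fields are bounded by $1$ and $u_\varepsilon(0)$-Lipschitz. The *Euler scheme* is
$$\mu^{(k+1)}=(\mathrm{id}+\tau v^{(k)})_\#\mu^{(k)},\qquad0<\tau\le\frac{\varepsilon}{2u(0)}.\tag{1}$$
A step shrinks distances by at most the factor $\frac12$. Along $s\mapsto(\mathrm{id}+sv)_\#\mu$, the interaction part of $G$ is concave, and the potential part has second derivative at most $u_\varepsilon(0)I$, where $I=\int\|v\|^2d\mu$. Hence
$$G(\mu^{(k+1)})\le G(\mu^{(k)})-\tfrac\tau2I^{(k)}.\tag{2}$$

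Since $\nabla K$ is Lipschitz, the gradient flow exists and is unique for every $\mu_0\in\mathcal P_2(\mathbb R^d)$. It is transported by $v$, satisfies $\dot G=-I$, and is the $W_2$-limit of (1) on bounded time intervals as $\tau\to0$, see [1] and [15, Prop. 7.1].

## 3 Flows on a Single Slice

In this section, $d=1$.

### 3.1 Empirical Targets

The following result is all that Section 4 needs from the line.

**Proposition 3.1.** *Let $\nu=\frac1N\sum_i\delta_{y_i}$ with $y_1<\dots<y_N$. Assume (L), or assume (C) and $y_{i+1}-y_i>4\varepsilon$ for all $i$. If (1) starts in $\frac1N\sum_i\delta_{x_i}$ with $x_1<\dots<x_N$, then $x_i^{(k)}\to y_i$ for all $i$.*

### 3.2 Arbitrary Targets

Now assume (L). We treat the Euler scheme and the flow together. For $\tau>0$ we put $\mu_t=\mu^{(\lfloor t/\tau\rfloor)}$, and $\tau=0$ stands for the flow. Rescaling space and time, we take $\varepsilon=1$ until Theorem 3.5.

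With $D(x)=\sigma((-\infty,x])$ and $p=v'=u*\sigma$, we have $v=u*D$. Therefore
$$v-v''=D,\qquad 2G=\int vD\,dx=\int(v^2+p^2)\,dx.\tag{3}$$
Moreover, $\|p\|_\infty\le\frac12$, $\|p\|_{L^1}\le2$ and $\|p'\|_{L^1}\le2$.

**Lemma 3.2.** *Let $S=\left(\int|v|\,d(\mu+\nu)\right)^{1/2}$. Then $\|v\|_\infty\le S$, $\|p\|_\infty\le S$, and*
$$G(\mu)\le\int x\,v(x)\,d(\nu-\mu)(x).$$

**Lemma 3.3.** *Let $\beta=u*(\mu_0+\nu)$. Then $\int(x-r)_+^2\,d\mu_t\le2\int(x-r)_+^2\,d\beta$ for all $r$ and $t$, and likewise for $(r-x)_+^2$. In particular, the second moments of $\mu_t$ are bounded and uniformly integrable.*

The dissipation $I$ controls $v$ only where $\mu$ has mass, while Lemma 3.2 also requires control where $\nu$ has mass. So we must show that particles come close to all of $\nu$.

Let $n\ge2$ points $x_1<\dots<x_n$ move with the flow or the scheme, and put $x_0=-\infty$, $x_{n+1}=\infty$. With $\ell(h)=-\log(1-e^{-h})$ and $\ell(\infty)=0$, define
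$$\Lambda=\sum_{i=1}^{n-1}\ell(x_{i+1}-x_i)-\sum_{i=1}^n\ell(x_{i+1}-x_{i-1}).$$
Since $\ell$ decreases, $\Lambda\ge0$. For $-\infty\le a<b\le\infty$, let
$$\kappa_{a,b}(y)=\frac{\mathbf 1_{(a,b)}(y)}{\coth\frac{y-a}2+\coth\frac{b-y}2},\qquad\Theta=\sum_{i=1}^n\kappa_{x_{i-1},x_{i+1}}-\sum_{i=1}^{n-1}\kappa_{x_i,x_{i+1}}.$$
Finally, let $\rho(y)=\min\{1,\min_i|y-x_i|\}$ and $\Gamma=\int\rho\,d\nu$.

**Proposition 3.4.** *We have $\rho/5\le\Theta\le1$. Along the flow, $\dot\Lambda=\int\Theta\,d(\mu-\nu)$. For $0\le\tau\le\frac1{60}$ and $T>0$, with $T\in\tau\mathbb N$ if $\tau>0$,*
$$\int_0^T\Gamma\,dt\le5\Lambda(0)+5\int_0^T\!\!\int\Theta\,d\mu_t\,dt+30\tau\int_0^TS\,dt.\tag{4}$$

If the $x_i$ are equally spaced quantiles of $\mu_t$, then $\int\Theta\,d\mu_t$ is small. Hence, on average over time, they come close to most of the target. This leads to the following theorem.

**Theorem 3.5.** *Assume (L), let $\varepsilon>0$ be arbitrary, $0\le\tau\le\varepsilon/60$, and $\mu_0,\nu\in\mathcal P_2(\mathbb R)$.*

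*i) If $\mu_0$ has no atoms, then $W_2(\mu_t,\nu)\to0$ as $t\to\infty$.*

*ii) Let $\operatorname{supp}\nu\subset[-R,R]$ and $\nu([x-r,x+r])\le Br^\alpha$ for all $x$ and $r>0$, where $\alpha\in[0,1]$ and $B\ge1$. Let $\mu_0(J)\le A|J|+\eta$ for all intervals $J$, where $\eta\ge0$. Then*
$$G(\mu_t)\le C\left(t^{-2/(3-\alpha)}+\eta^2\right),\qquad t>0,$$
*where $C$ depends only on $\varepsilon,R,A,B,\alpha$ and the second moment of $\mu_0$.*

Atoms never split, so the assumption in i) cannot be dropped. For a bounded initial density, ii) gives the rate $t^{-2/3}$ for every compactly supported target, and $t^{-1}$ if the target also has a bounded density. For $N$ particles with spacing at least $1/(AN)$, we may take $\eta=1/N$.

## 4 Monte Carlo Slicing in $\mathbb R^d$

Let $d,N\ge2$ and $\nu=\frac1N\sum_i\delta_{y_i}$ with $\Delta=\min_{i\ne j}\|y_i-y_j\|>0$. Let $\mathcal X$ be the set of configurations $X=(x_1,\dots,x_N)$ of distinct points, with the Euclidean norm of $\mathbb R^{dN}$. For $P\ge1$, the *sliced scheme* is
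$$x_i^{(k+1)}=x_i^{(k)}+\frac\tau P\sum_{l=1}^Pv^{(k)}_{\xi_{k,l}}\big(x_i^{(k)}\big),\qquad\mu^{(k)}=\frac1N\sum_{i=1}^N\delta_{x_i^{(k)}},\tag{5}$$
where the $\xi_{k,l}$ are independent and uniform on $\mathbb S^{d-1}$. It maps $\mathcal X$ into itself. Our main result is the following.

**Theorem 4.1.** *Let $P\ge1$ and $0<\tau\le\varepsilon/(2u(0))$. Assume*
$$\text{(L) with }\ \varepsilon\le\frac{\Delta}{18N\sqrt d}\qquad\text{or}\qquad\text{(C) with }\ \varepsilon\le\frac{\Delta}{9N^2\sqrt d}.$$
*Then there is $\lambda<1$ such that, for every $X^{(0)}\in\mathcal X$ and some $C=C(X^{(0)})$,*
$$\mathbb E\,W_2(\mu^{(k)},\nu)\le C\lambda^k\quad\text{for all }k.$$
*Almost surely, $X^{(k)}$ converges to a permutation of $(y_1,\dots,y_N)$, and*
$$W_2^2(\mu^{(k)},\nu)=O(\lambda_0^k),\qquad\lambda_0=1-\frac{\tau u(0)}{2\varepsilon Nd}.$$

Coinciding particles stay together, so $\mathcal X$ is the largest possible set of initial configurations. Smoothing is needed as well. Without it and for $P=1$, a particle that coincides with no other particle or target point almost surely moves by at least $\tau/(2N)$.

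The proof combines three properties of the Markov chain (5). Let $\mathcal Tg(X)=\mathbb E[g(X^{(1)})\mid X^{(0)}=X]$. Let $\delta(X)=\sqrt N\,W_2(\mu,\nu)$, which is the distance from $X$ to the permutations of the target.

**Proposition 4.2.** *Under the assumptions of Theorem 4.1, the following holds.*

*i) There is $r>0$ such that $\mathcal T(\delta^2)\le\lambda_0\delta^2$ on $\{\delta\le r\}$.*

*ii) There are $\theta,b>0$ and $\lambda_1\in(0,1)$ such that $\mathcal T\mathcal V\le\lambda_1\mathcal V+b$ on $\mathcal X$, where*
$$\mathcal V(X)=e^{\theta\|X\|}+\sum_{i<j}\|x_i-x_j\|^{-1}.$$

*iii) From every $X\in\mathcal X$, the chain reaches $\{\delta<r\}$ with positive probability.*

**Remark 4.3.** Besides independence between the steps, the proof uses only two properties of the random measure $\frac1P\sum_l\delta_{\xi_l}$. Its mean is uniform, and it is arbitrarily close to any Dirac measure with positive probability. The rotated simplex rule of [15] lacks the second property. The theorem applies to this rule if, with any fixed positive probability, a step uses one random direction instead.

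## 5 Exact Gradients

For $P\to\infty$, the scheme (5) becomes (1). Global convergence is lost in this limit, and not only for exceptional initial configurations.

**Theorem 5.1.** *Let $d$ be sufficiently large, and let $\nu$ be uniform on the $N=2^{d-1}$ points of $\{\pm\frac12\}^d$ with an even number of minus signs. There is a nonempty open set $\mathcal O\subset\mathcal X$ with the following property. For every filter and all sufficiently small $\varepsilon$, the scheme (1) started in $\mathcal O$ satisfies $\inf_kW_2(\mu^{(k)},\nu)>0$.*

The trap is a slightly contracted copy of the other half of the cube. By Theorem 4.1, the sliced scheme leaves it for every finite $P$. In particular, $C$ and $\lambda$ in Theorem 4.1 cannot both be uniform in $P$.

## 6 Conclusions

Smoothing and random slicing together make MMD descent globally convergent for empirical targets. Smoothing makes the target attracting at a fixed step size, and the slicing error destroys all other traps.

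Some limitations remain. The asymptotic rate $\lambda_0$ is explicit, but the global rate $\lambda$ comes from a compactness argument. Theorem 4.1 requires equally many particles and target points. Theorem 3.5 covers arbitrary targets, but only on the line and for the Laplace filter. We do not know whether it holds for B-splines.

## References

[1] M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

[2] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.

[3] S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.

[4] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[5] W. de Melo, S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

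[6] A. Desai, J. Liu, S. Roplekar, M. Rosenzweig. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007.

[7] R. Duong, V. Stein, R. Beinert, J. Hertrich, G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498.

[8] E. Gladin, P. Dvurechensky, A. Mielke, J.-J. Zhu. Interaction-force transport gradient flows. arXiv:2405.17075.

[9] M. Hairer, J. C. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 2011.

[10] J. Hertrich, C. Wald, F. Altekrüger, P. Hagemann. Generative sliced MMD flows with Riesz kernels. *ICLR*, 2024.

[11] Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.

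[12] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

[13] F. Pitié, A. Kokaram, R. Dahyot. Automated colour grading using colour distribution transfer. *Comput. Vis. Image Underst.* 107, 2007.

[14] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

[15] N. Rux, M. Quellmalz, G. Steidl. Smoothed distance kernels for MMDs and applications in Wasserstein gradient flows. arXiv:2504.07820.

[16] E. Tanguy, R. Flamary, J. Delon. Properties of discrete sliced Wasserstein losses. arXiv:2307.10352.

[17] G. Thurin, C. Boyer, K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691.

[18] S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. *J. Nonlinear Sci.* 33, 2023.

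## A Proofs

### Proofs from Section 3

**Proof of Proposition 3.1.** The scheme preserves the strict order of the particles. The bounds on $f_\varepsilon$ and $\sum_{i,j}|x_i-x_j|\le2(N-1)\sum_i|x_i|$ give $G\ge\frac1{2N^2}\sum_i|x_i|-C$. By (2), the iterates are bounded, and every accumulation point satisfies $v(x_i)=0$ for all $i$.

*Case (C).* Let $h=x_{i+1}-x_i\in(0,2\varepsilon)$. At most one target point is within distance $\varepsilon$ of $[x_i,x_{i+1}]$. Since $u$ is even and unimodal,
$$N\big(v(x_{i+1})-v(x_i)\big)\ge2\int_0^hu_\varepsilon-\int_{-h/2}^{h/2}u_\varepsilon>0.$$
Thus gaps below $2\varepsilon$ increase, and all gaps stay bounded away from zero. By the same inequality, all gaps of an accumulation point are at least $2\varepsilon$. There, $v(x_i)=0$ reads $\sum_jU_\varepsilon(x_i-y_j)=i-\frac12$, whose only solution is $x_i=y_i$.

*Case (L).* Let $\varepsilon=1$. We use [2, Thm. 2.9]: for a $C^1$ function $G$ with the Kurdyka–Łojasiewicz property, a bounded sequence converges if
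$$G(X_{k+1})\le G(X_k)-c\|X_{k+1}-X_k\|^2,\qquad\|\nabla G(X_{k+1})\|\le C\|X_{k+1}-X_k\|.$$
Our $G$ has this property, being definable in the o-minimal structure $\mathbb R_{\exp}$. The two inequalities follow from (2), from $\partial_iG=-v(x_i)/N$ and from the Lipschitz continuity of $\nabla G$. So the iterates converge.

Suppose that the limit $\mu$ differs from $\nu$. Then $p=u*\sigma$ is nonzero, has integral zero and vanishes at infinity. It therefore has a positive maximum at some $x$. Since $p''=p-\sigma$ and $\sigma$ has finite support, $p$ is strictly convex immediately to the left and to the right of $x$. Hence $p'(x-)>0>p'(x+)$, so $\sigma(\{x\})>0$ and $v(x)=0$.

By (3), we get $D(x-)<0<D(x+)$. As $ND$ is integer valued, at least two particles converge to $x$. But $p(x)>0$, so their distance eventually increases in each step. This is a contradiction. ∎

**Proof of Lemma 3.2.** Let
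$$H=\tfrac12p^2-\tfrac12v^2+vD=\tfrac12p^2+\tfrac12v^2-vp'.$$
By (3), $dH=v\,d\sigma$. Since $H$ vanishes at $\pm\infty$, we have $|H(x\pm)|\le\frac12S^2$.

At a maximum of $|p|$, the one-sided derivatives $p'(x\pm)$ have weakly opposite signs, so $vp'\le0$ for one of them. At a maximum of $|v|$, also $vp'(x+)\le0$. This proves the two uniform bounds. Finally, integration by parts and (3) give
$$-\int xv\,d\sigma=\int H\,dx=\int\left(\tfrac12v^2+\tfrac32p^2\right)dx\ge G.\qquad∎$$

**Proof of Lemma 3.3.** Let $g(x)=\beta((x,\infty))$ and $\Psi(r)=2\int(x-r)_+d\beta$. Then $g$ is $1$-Lipschitz and decreases from $2$ to $0$, and $\Psi$ is convex with $\Psi'=-2g$. We claim that $\int(x-r)_+d\mu_t\le\Psi(r)$ for all $r$. For $t=0$, this follows from Jensen's inequality.

Assume the claim for $\mu$ and consider one Euler step, where $\tau\le1$. Let $E=\{x:x+\tau v(x)>r\}$, and suppose $m=\mu(E)>0$. With $U=U_1$, we have $v(x)\le g(x)-\int U(y-x)\,d\mu(y)$. Since $U(z)+U(-z)=1$, it follows that
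$$\int_Ev\,d\mu\le\int_Eg\,d\mu-\frac{m^2}2.$$
Choose $Y$ with $g(Y)=m/2$. Then $x+\tau g(x)-\tau g(Y)\le\max\{x,Y\}$ for all $x$. Therefore
$$\int_E(x+\tau v-r)\,d\mu\le\int_E(\max\{x,Y\}-r)\,d\mu\le\Psi(Y)+m(Y-r)\le\Psi(r),$$
where the last step uses $\Psi'(Y)=-m$. This proves the claim for $\tau>0$, and for the flow by letting $\tau\to0$. Integration in $r$ and reflection give the lemma. ∎

**Proof of Proposition 3.4.** 1. The function $\kappa_{a,b}$ increases with the interval $(a,b)$. On this interval,
$$\tfrac15\min\{1,y-a,b-y\}\le\kappa_{a,b}(y)\le\tfrac12\min\{1,b-a\}.\tag{6}$$
Hence $\Theta\ge\kappa_{x_i,x_{i+1}}\ge\rho/5$ between $x_i$ and $x_{i+1}$, for $0\le i\le n$. Each point lies in at most two intervals $(x_{i-1},x_{i+1})$, so $\Theta\le1$.

2. For finite $a<b$, we have
$$\tfrac12\coth\tfrac{b-a}2\int_a^bu(x-y)\,dx=\tfrac12\big(u(a-y)+u(b-y)\big)+\kappa_{a,b}(y).$$
For $y\notin(a,b)$, this follows by integrating an exponential. For $y\in(a,b)$, with $s=e^{a-y}$ and $s'=e^{y-b}$, it is the identity
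$$\frac{1+ss'}{2(1-ss')}\Big(1-\frac{s+s'}2\Big)=\frac{s+s'}4+\frac{(1-s)(1-s')}{2(1-ss')}.$$
Integrating against $\sigma$ and using $-\ell'(h)=\frac12\coth\frac h2-\frac12$, we obtain
$$-\ell'(b-a)\big(v(b)-v(a)\big)=\tfrac12(p+v)(a)+\tfrac12(p-v)(b)+\int\kappa_{a,b}\,d\sigma.\tag{7}$$
This extends to infinite endpoints, where $p$, $v$ and $\ell'$ vanish. When we insert (7) into $\dot\Lambda$, all point values cancel. Thus $\dot\Lambda=\int\Theta\,d\sigma$.

3. For an Euler step, let $x_i(s)=x_i+sv(x_i)$, $0\le s\le\tau$. Put
$$h_i=x_{i+1}(s)-x_i(s),\qquad z_i=\frac{\dot h_i}{h_i},\qquad\chi(h)=\frac{h}{2\sinh(h/2)}.$$
Then $0<\chi\le1$, $|\chi'|\le\frac12$ and
$$\frac{d^2\Lambda}{ds^2}=\sum_{i=1}^{n-1}\big(z_i\chi(h_i)\big)^2-\sum_{i=1}^{n-2}\big(\tilde z_i\chi(h_i+h_{i+1})\big)^2,$$
where $\tilde z_i$ is a convex combination of $z_i$ and $z_{i+1}$.

By the mean value theorem, $z_i=p(\zeta_i)/(1+sp(\zeta_i))$ with increasing points $\zeta_i$. Since $s\le\frac1{60}$, Lemma 3.2 and the bounds after (3) give
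$$|z_i|\le1.01\min\{S,\tfrac12\},\qquad\sum_i|z_i-z_{i+1}|\le2.04,\qquad\sum_i|z_i|h_i\le2.$$
Further,
$$|z_i\chi(h_i)-\tilde z_i\chi(h_i+h_{i+1})|\le2|z_i-z_{i+1}|+\tfrac12|z_{i+1}|h_{i+1},$$
and these terms sum to at most $5.08$. Hence $\frac{d^2\Lambda}{ds^2}\le2.02\cdot5.08\,S+S\le12S$.

One step therefore increases $\Lambda$ by at most $\tau\int\Theta\,d\sigma+6\tau^2S$. Summing, or integrating if $\tau=0$, and using $\Lambda\ge0$ gives (4). ∎

**Proof of Theorem 3.5.** Let $\varepsilon=1$. The function $G(t)=G(\mu_t)$ is nonincreasing, and $\int_t^\infty I\le2G(t)$.

1. *Quantiles.* For $\theta\in(0,1)$, let $x_i$ be the quantile of $\mu_t$ at level $(i-\theta)/n$. These points move with the flow or the scheme, since the transport maps are increasing. They are distinct in case i). In case ii), we assume $2\eta n\le1$, so that their initial gaps are at least $1/(2An)$. We have $\mu_t((x_i,x_{i+1}))\le1/n$ for $0\le i\le n$. With $V^2=\sum_iv(x_i)^2$,
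$$\int_0^1V^2\,d\theta=nI.\tag{8}$$

Let $J_i=(x_{i-1},x_{i+1})$. By (6), $\int\kappa_{x_{i-1},x_{i+1}}d\mu_t\le\min\{1,|J_i|\}/n$. Summing over the $J_i$ that meet a bounded interval $J$ gives
$$\int_J\Theta\,d\mu_t\le\frac{2(|J|+2)}n.\tag{9}$$

Partition $\mathbb R$ into the Voronoi cells $C_i$ of the $x_i$, and let $\omega^2=\sum_i\nu(C_i)^2\le1$. By Lemma 3.2, $|v|\le|v(x_i)|+S\rho$ on $C_i$. Hence $S^2\le\sqrt I+\omega V+S\Gamma$, and so
$$S\le\Gamma+I^{1/4}+(\omega V)^{1/2}.\tag{10}$$

2. *Proof of i).* By (8), we can fix $\theta$ with $\int_0^\infty V^2dt<\infty$. By (9) and Lemma 3.3, $\int\Theta\,d\mu_t\le(4r+4)/n+C/r^2$ for every $r>0$. Since $30\tau\le\frac12$, (4) and (10) yield
$$\limsup_{T\to\infty}\frac1T\int_0^TS\,dt\le10\Big(\frac{4r+4}n+\frac C{r^2}\Big).$$
Letting $n\to\infty$ and then $r\to\infty$, we find $\inf_tS=0$.

Lemmas 3.2 and 3.3 and $|v|\le1$ give $G\le CS$, so $G(t)\to0$. By (3), $\sigma=v'-v'''$ tends to zero as a distribution. Lemma 3.3 upgrades this to convergence in $W_2$.

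3. *Tails in case ii).* Let $a$ be the first $x_i\ge R$, and let $b$ be the first $x_i\ge a+1$. Both may be infinite. The sets $(R,a)$, $[a,a+1]$ and $(a+1,b)$ contribute at most $8/n$ to $\int\Theta\,d\mu_t$.

If $b$ is finite, then (7) for the interval $(x,\infty)$ gives
$$(p+v)(x)\le-(1-e^{x-b})\,\mu_t([b,\infty)),\qquad x\in[a,b].$$
We multiply by $e^{x-b}$ and integrate to get
$$\tfrac12(1-e^{-1})^2\mu_t([b,\infty))\le e^{a-b}v(a)-v(b).$$
Thus $\mu_t([b,\infty))\le6V$. The left tail is treated in the same way, and with (9) we obtain
$$\int\Theta\,d\mu_t\le\min\Big\{1,\frac{4R+20}n+12V\Big\}.\tag{11}$$

4. *The initial value of $\Lambda$.* We use $\ell(h)\le\log(1+1/h)$ and $-\ell(h)\le\log\min\{1,h\}$. For $l_i=\min\{1,|J_i|\}$, we have
$$\log(nl_i)\le\frac{nl_i}{1+x_i^2}+x_i^2,\qquad\sum_i\frac{l_i}{1+x_i^2}\le3\sum_i\int_{J_i}\frac{dx}{1+x^2}\le6\pi.$$
Therefore
$$\Lambda(0)\le(n-1)\log(1+2An)-(n-2)\log n+6\pi n+\sum_ix_i(0)^2,$$
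and $\int_0^1\Lambda(0)\,d\theta\le Cn$.

5. *The main estimate.* Ordering pairs of points of $C_i$ by their distance to $x_i$, we find $\omega^2\le2B\int\rho^\alpha d\nu\le2B\Gamma^\alpha$. Let $q=1/(4-\alpha)\in[\frac14,\frac13]$. By (10) and Young's inequality,
$$S\le\tfrac32\Gamma+I^{1/4}+CV^{2q}.$$
Also $I^{1/4}\le1/n+(nI)^q$, since $I\le1$, and (11) is at most $C/n+12V^{2q}$.

We insert (4) and absorb the term $45\tau\int S\le\frac34\int S$. Then we average over $\theta$, using (8) and Jensen's inequality. Lemmas 3.2 and 3.3 give $\sqrt G\le C(S+I^{1/4})$, so
$$T\sqrt{G(T)}\le\int_0^T\sqrt G\,dt\le C\Big(n+\frac Tn+n^q\int_0^TI^q\,dt\Big).\tag{12}$$

6. *The rate.* Let $\gamma=2/(3-\alpha)$. Put $T^*=(2\eta)^{-2/\gamma}$ if $\eta>0$, and let $T^*<\infty$ be arbitrary otherwise. Set $\Xi=\sup_{t\le T^*}t^\gamma G(t)<\infty$.

For $t\le T^*$, we have $\int_{t/2}^tI\le C\Xi t^{-\gamma}$. Since $q(1+\gamma)\le\frac23$, Hölder's inequality and a dyadic sum give
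$$\int_0^TI^q\,dt\le C\Xi^qT^{1-q(1+\gamma)},\qquad T\le T^*.$$
For $8\le T\le T^*$, choose $n=\lfloor T^{\gamma/2}\rfloor$ in (12). As $\gamma\le1$ and $q(1+\gamma/2)=\gamma/2$, we obtain $T^{\gamma/2}\sqrt{G(T)}\le C(1+\Xi^q)$.

Small times and rounding to $\tau\mathbb N$ only change $C$. Hence $\Xi^{1/2}\le C(1+\Xi^q)$, and $q<\frac12$ implies $\Xi\le C$. If $\eta>0$ and $t>T^*$, then $G(t)\le G(T^*)\le C\eta^2$. ∎

### Proofs from Section 4

**Proof of Proposition 4.2.** Write $u_0=u_\varepsilon(0)$ and $a=\tau u_0\le\frac12$. A superscript $+$ denotes the state after one step. In both cases, $u_0\ge1/(2\varepsilon)\ge9N\sqrt d/\Delta$. We first show that
$$\mathbb E\big[\langle\xi,n\rangle^2u_\varepsilon(\langle\xi,w\rangle)\big]\le\frac3{2\sqrt d\,\|w\|}\le\frac{u_0}{3Nd}\qquad\text{for }\|n\|=1,\ \|w\|\ge\frac\Delta2.\tag{13}$$

Let $s=\langle\xi,w\rangle/\|w\|$. Its explicit distribution gives $\mathbb P(|s|\le t)\le\sqrt d\,t$. By unimodality and the layer cake formula, $\mathbb Eu_\varepsilon(\|w\|s)\le\sqrt d/(2\|w\|)$. Unimodality also gives $2|x|u_\varepsilon(x)\le1$, so
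$$\mathbb E[s^2u_\varepsilon(\|w\|s)]\le\frac{\mathbb E|s|}{2\|w\|}\le\frac1{2\sqrt d\,\|w\|}.$$
Now (13) follows from $\mathbb E[\langle\xi,n\rangle^2\mid s]\le s^2+2/d$.

i) Label the target so that $X=Y+e$ with $\|e\|=\delta(X)$. Uniformly in the directions, $e^+=(\mathrm{Id}-\tau H)e+o(\|e\|)$. Here $H$ is the average, over the $P$ directions, of the block matrices
$$\Big(\tfrac1Nu_\varepsilon(\langle\xi,y_i-y_j\rangle)\,\xi\xi^\top\Big)_{i,j}.$$
Since $0\preceq H\preceq u_0\mathrm{Id}$, we have $\|(\mathrm{Id}-\tau H)e\|^2\le\|e\|^2-\tau e^\top He$.

The diagonal blocks of $\mathbb EH$ equal $\frac{u_0}{Nd}\mathrm{Id}$. By (13), the others have norm at most $\frac{u_0}{3N^2d}$. Hence $\mathbb EH\succeq\frac{2u_0}{3Nd}\mathrm{Id}$, which gives i) for small $r$.

ii) *Collisions.* Let $z=x_i-x_j$ and $n=z/\|z\|$. Then
$$\langle v_\xi(x_i)-v_\xi(x_j),n\rangle=\|z\|\langle\xi,n\rangle^2\,\bar p,$$
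where $\bar p$ is the mean of $\int u_\varepsilon(\langle\xi,x-y\rangle)\,d\sigma(y)$ over the segment from $x_j$ to $x_i$.

As $z\to0$, the two particles contribute $2u_0-o(1)$ to $N\bar p$, and the other particles contribute nonnegatively. A target point nearest to $x_i$ contributes at least $-u_0$. The remaining target points, indexed by $J$, have distance at least $\Delta/2$ from $x_i$. Consequently, uniformly in $X$ and the directions,
$$\frac{\|z^+\|}{\|z\|}\ge\frac1P\sum_{l=1}^P\big(1+s(\xi_l)-s'(\xi_l)\big)-o(1),$$
where
$$s(\xi)=\frac aN\langle\xi,n\rangle^2\le\frac14,\qquad s'(\xi)=\frac\tau N\langle\xi,n\rangle^2\sum_{m\in J}u_\varepsilon(\langle\xi,x_i-y_m\rangle)\le\frac12.$$
We have $\mathbb Es=\frac a{Nd}$, and $\mathbb Es'\le\frac a{3Nd}$ by (13). Convexity of $1/x$ and the bound $(1+s-s')^{-1}\le1-\frac45s+2s'$ give
$$\mathbb E\|z^+\|^{-1}\le\Big(1-\frac{2a}{15Nd}+o(1)\Big)\|z\|^{-1}.$$
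Since always $\|z^+\|\ge\|z\|/2$, each term $\|x_i-x_j\|^{-1}$ satisfies an inequality of the required form.

*Escape to infinity.* Let $r_i=\langle\xi,x_i\rangle$ and $t_j=\langle\xi,y_j\rangle$. Symmetrization gives $\sum_{i,j}r_if_\varepsilon'(r_i-r_j)\le(N-1)\sum_i|r_i|$. Convexity of $f_\varepsilon$ gives $r_if_\varepsilon'(r_i-t_j)\ge|r_i|-2|t_j|-f_\varepsilon(0)$. Hence
$$\sum_i\langle x_i,v_\xi(x_i)\rangle\le C-\frac1{2N}\sum_i|r_i|,$$
and so $\mathbb E\langle X,X^+-X\rangle\le C-c\|X\|$ with $c>0$.

The steps are bounded by $\tau\sqrt N$. Thus $\|X^+\|-\|X\|$ is bounded, and its mean is at most $-c/2$ for large $\|X\|$. For small $\theta$, a second order expansion of the exponential gives the required inequality for $e^{\theta\|X\|}$.

iii) Let $E_\xi$ be the step (5) with all directions equal to $\xi$. It acts on the projections $\langle\xi,x_i\rangle$ as the one-dimensional scheme (1), and it fixes the orthogonal components.

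Let $\Omega$ be the open set of directions for which the projected target satisfies the assumptions of Proposition 3.1. It is nonempty. This is clear in case (L), and in case (C) its complement has probability at most $\binom N2\,4\varepsilon\sqrt d/\Delta<1$.

Let $\mathcal A\subset\mathbb R^{dN}$ be the closure of the set of configurations reached from $X$ by finitely many maps $E_\xi$. It is invariant under these maps. Suppose that $\xi\in\Omega$ and that $Z\in\mathcal A$ has distinct projections. By Proposition 3.1, the limit $\Pi_\xi Z=\lim_kE_\xi^kZ$ exists and lies in $\mathcal A$. It moves each point along $\xi$ until its projection equals the target projection of the same rank.

Choose $\xi_1\in\Omega$ for which $X$ has distinct projections. After relabeling the target, $\Pi_{\xi_1}X=Y+e$ with all $e_i\perp\xi_1$. Let $M=\max_i\|e_i\|$, and let $g>0$ be the smallest gap of the target projected on $\xi_1$. Choose a basis $\xi_1,\dots,\xi_d$ in $\Omega$ so close to $\xi_1$ that all projected gaps exceed $g/2$ and $M\|\xi_l-\xi_m\|<g/4$ for all $l,m$.

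If $\|e_i\|\le M$ and $e_i\perp\xi_m$ for all $i$, then $|\langle\xi_l,e_i\rangle|<g/4$. So $Y+e$ and $Y$ have the same strict order along $\xi_l$, and $\Pi_{\xi_l}$ projects each $e_i$ orthogonally onto $\xi_l^\perp$. We can therefore cycle through the basis indefinitely. The product of the $d$ projections has norm less than one, and hence $Y\in\mathcal A$.

Thus finitely many maps $E_\xi$ take $X$ into $\{\delta<r\}$. By continuity, the same happens if all $P$ directions of each step are close to the prescribed one. This event has positive probability. ∎

**Proof of Theorem 4.1.** Let $\psi=\min\{1,\delta^2/r^2\}$. By Proposition 4.2 i), $\mathcal T\psi\le\psi$ everywhere, and $\mathcal T\psi\le\lambda_0\psi$ on $\{\psi<1\}$. By ii), $\mathcal T^m\mathcal V\le\lambda_1\mathcal V+b'$ for all $m\ge1$, where $b'=b/(1-\lambda_1)$. Choose $L>0$ and $\lambda_2<1$ such that $\lambda_1\mathcal V+b'\le\lambda_2\mathcal V$ on $\{\mathcal V>L\}$.

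The sets $\{\mathcal T^m\psi<1\}$ are open and increase with $m$. By iii), they cover the compact set $\{\mathcal V\le L\}$. So for some $m$, the continuous function $\mathcal T^m\psi$ has a maximum less than one on this set. Together with the bound on $\{\psi<1\}$, this gives $\lambda_3<1$ with
$$\mathcal T^m\psi\le\lambda_3\psi\quad\text{on }\{\mathcal V\le L\}.$$

Choose $\beta>0$ with $\lambda_3(1+\beta b')<1$, and let $\Phi=\sqrt{\psi(1+\beta\mathcal V)}$. By the Cauchy–Schwarz inequality,
$$(\mathcal T^m\Phi)^2\le\mathcal T^m\psi\,(1+\beta\,\mathcal T^m\mathcal V)\le\max\Big\{\lambda_3(1+\beta b'),\ \frac{1+\beta\lambda_2L}{1+\beta L}\Big\}\Phi^2.$$
The maximum is less than one. In the same way, $\mathcal T^j\Phi\le\sqrt{1+\beta b'}\,\Phi$ for all $j$. Since $\delta\le C\Phi$, we obtain $\mathbb E\delta(X^{(k)})\le C\lambda^k\Phi(X^{(0)})$ with $\lambda<1$.

In particular, $\sum_k\delta(X^{(k)})<\infty$ almost surely. A step has length at most $C\delta$, so $X^{(k)}$ converges to a permutation of the target.

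Finally, for each $j$, the process
$$\lambda_0^{-k}\,\delta(X^{(k)})^2\,\mathbf 1\{\delta(X^{(i)})\le r\text{ for }j\le i\le k\},\qquad k\ge j,$$
is a nonnegative supermartingale by i), and is therefore almost surely bounded. Almost surely, for some $j$ the indicator equals one for all $k\ge j$. This gives the rate $\lambda_0$. ∎

### Proofs from Section 5

**Proof of Theorem 5.1.** Up to a positive factor and an additive constant, $G$ converges uniformly as $\varepsilon\to0$ to
$$\mathcal G(X)=\sum_{i,j}\|x_i-y_j\|-\tfrac12\sum_{i,j}\|x_i-x_j\|.$$
It suffices to find a strict local minimizer $X^*\in\mathcal X$ of $\mathcal G$ that is not a permutation of the target. Indeed, for small $\varrho$, we then have $\mathcal G\ge\mathcal G(X^*)+2c$ on the shell $\varrho\le\|X-X^*\|\le2\varrho$, with $c>0$. Let $\mathcal O$ be the part of the open inner ball where $\mathcal G<\mathcal G(X^*)+c$. For small $\varepsilon$, the steps are shorter than $\varrho$, and by (2) the iterates never enter the shell.

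We take $X^*=(rx)_x$, where $x$ runs through the odd vertices and $r$ is close to $1$. Vertices that differ in $k$ coordinates have distance $\sqrt k$. Write $L=\log d$.

1. *Two sums.* The Laplace representations of $k^{\pm1/2}$ give
$$a_d:=\sum_{k\ge1}(-1)^{k+1}\binom dk\sqrt k=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t})^d\,t^{-3/2}dt\in(0,1],$$
$$b_d:=\sum_{k\ge1}(-1)^{k+1}\binom dk\frac1{\sqrt k}=\frac1{\sqrt\pi}\int_0^\infty\big(1-(1-e^{-t})^d\big)t^{-1/2}dt=\frac2{\sqrt\pi}\,\mathbb E\sqrt Z.$$
Here $Z$ is the maximum of $d$ independent standard exponential variables. Its mean lies in $[L+\frac12,L+1]$, and its variance is less than $2$. The inequality $\sqrt s\ge1+\frac12(s-1)-\frac12(s-1)^2$, applied to $Z/\mathbb EZ$, gives
$$b_d\ge\frac2{\sqrt\pi}\Big(\sqrt{L+\tfrac12}-L^{-3/2}\Big).\tag{14}$$
By Jensen's inequality, $b_d=O(\sqrt L)$.

2. *A critical point.* Coordinate permutations and even sign changes preserve the target and act transitively on the odd vertices. The stabilizer of $x$ acts on $x^\perp$ as the standard irreducible representation of the symmetric group. So the gradient of $\mathcal G$ with respect to the particle $rx$ is radial. Its inner product with $2x$ is
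$$g(r)=\sum_{k\text{ odd}}\binom dk\frac{k+(r-1)d/2}{\sqrt{rk+(r-1)^2d/4}}-\sum_{k\text{ even}}\binom dk\sqrt k.$$
We have $g(1)=a_d$. For $|r-1|\le1/N$ and large $d$,
$$g'(r)=\sum_{k\text{ odd}}\binom dk\frac{d-k}{2\sqrt k}+O(d^2)\ge cN\sqrt d.$$
Hence $g$ has a zero $r=1+O(1/(N\sqrt d))$, which we fix.

3. *Diagonal blocks of the Hessian.* Let $A(z)=\|z\|^{-1}\mathrm{Id}-\|z\|^{-3}zz^\top$. The Hessian of $\mathcal G$ at $X^*$ is the quadratic form
$$Q(w)=\sum_xw_x^\top B_x(r)w_x+\frac1r\sum_{x\ne x'}w_x^\top A(x-x')w_{x'},$$
where
$$B_x(r)=\sum_yA(rx-y)-\sum_{x'\ne x}A(rx-rx').$$
The derivative of $A$ is $O(\|z\|^{-2})$, and $\sum_{k\ge1}\binom dk/k=O(N/d)$. Hence
$$\|B_x(r)-B_x(1)\|=O\big(|r-1|\sqrt d\,N/d\big)=O(1/d).$$
The matrix $b_d\mathrm{Id}-B_x(1)$ has trace $b_d$ and the eigenvalue $a_d/d$ in direction $x$. By symmetry, it is a multiple of the identity on $x^\perp$. Thus, in the operator norm,
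$$B_x(r)=b_d\mathrm{Id}+O(\sqrt L/d).$$

4. *Off-diagonal blocks.* We write
$$A(z)=\frac1{\sqrt\pi}\int_0^\infty A_t(z)\,t^{-1/2}dt,\qquad A_t(z)=(\mathrm{Id}-2tzz^\top)e^{-t\|z\|^2},$$
and put $R_t=\sum_{x\ne x'}w_x^\top A_t(x-x')w_{x'}$. The matrix kernel $A_t$ is a positive multiple of the mixed derivative of a Gaussian kernel, so it is positive semidefinite. As $A_t(0)=\mathrm{Id}$, we have $R_t\ge-\|w\|^2$ for all $t$.

Now let $t\ge L$ and $q=e^{-t}\le1/d$. The matrix $(q^{\|x-x'\|^2})$ on the odd vertices is diagonalized by the Walsh functions, with eigenvalues
$$\tfrac12\big((1+q)^{d-j}(1-q)^j+(1-q)^{d-j}(1+q)^j\big)\ge(1-q^2)^{d/2}\ge1-dq^2.$$
With $z=x-x'$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{x\ne x'}q^{\|z\|^2}\langle w_x,z\rangle\langle w_{x'},z\rangle\Big|\le\|w\|^2\sum_{k\ge2}k\binom{d-1}{k-1}q^k\le5dq^2\|w\|^2.$$
So $R_t\ge-(1+10t)\,d\,e^{-2t}\|w\|^2$ for $t\ge L$.

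5. Integrating the two bounds on $R_t$ and using step 3, we obtain
$$Q(w)\ge\Big(b_d-\frac2{\sqrt\pi}\sqrt L-O(\sqrt L/d)\Big)\|w\|^2.$$
By (14), the bracket is at least $c/\sqrt L>0$ for large $d$. Hence $X^*$ is a strict local minimizer. ∎
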